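# A Short Proof of the Cut Reformulation of Monotone Interdiction Games, with Application to Modified and Lifted Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischetti, Ljubić, Monaci, and Sinnl showed that an interdiction game with binary interdiction decisions and a downward monotone mixed integer linear follower can be rewritten exactly by means of interdiction cuts. We prove this theorem under the original hypotheses from one set identity: the follower's feasible set after interdiction is a coordinate projection of her feasible set before interdiction. Validity and exactness of the cuts then follow together. For nonnegative item profits, we also replace the two separate proofs for modified and lifted interdiction cuts by one short argument, in which the two families are two upper bounds on the same minimum of two numbers. This argument does not need binary follower variables.

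**Keywords:** interdiction games • bilevel optimization • downward monotonicity • interdiction cuts

## 1. Introduction and Problem Definition

A planner who can deny resources to an opponent must anticipate how the opponent will use those that remain. *Interdiction games* model this situation as a zero-sum game in two rounds. A leader forbids some items, and a follower then optimizes over the rest. Familiar examples are shortest-path interdiction (Israeli and Wood 2002) and knapsack interdiction (Caprara et al. 2016).

We work in the setting of Fischetti et al. (2019). The follower's $n_2$ variables are indexed by a set $N$ of *items*, which can be interdicted, and a set $R$ of further indices, which cannot. Before interdiction, her feasible set is

$$
Y=\{y\in\mathbb R^{n_2}:\ Qy\le Q_0,\quad 0\le y_j\le u_j\ \ \forall j\in N,\quad y_j \text{ integer}\ \ \forall j\in J_y\},
$$

and her profit is $d^Ty$. All data are rational, $J_y$ is an arbitrary index set, and $Q_j$ denotes the column of $Q$ belonging to variable $j$.

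The leader picks a policy $x$ from a set $X$ in which $x_j\in\{0,1\}$ for all $j\in N$, with $x_j=1$ meaning that item $j$ is interdicted. Her other variables and constraints play no role here. The policy imposes $y_j\le u_j(1-x_j)$ for $j\in N$, so the follower is left with

$$
Y(x)=\{y\in Y:\ y_j=0 \text{ for all } j\in N \text{ with } x_j=1\}.
$$

As in the original paper, the follower's problem is assumed feasible and bounded for each $x\in X$. With $\Phi(x)=\max\{d^Ty: y\in Y(x)\}$, the game is

$$
\min\{w:\ w\ge\Phi(x),\ x\in X\}. \tag{1}
$$

An inequality is *valid* if every feasible pair $(w,x)$ of (1) satisfies it. The structural hypothesis is the following.

**Assumption 1** (Downward Monotonicity). *Let $y=(y_N,y_R)\in Y$ and $0\le y'_N\le y_N$. If $(y'_N,y_R)$ meets the integrality requirements, then it belongs to $Y$.*

The main theorem of Fischetti et al. (2019, Theorems 2 and 3) concerns the *interdiction cuts*

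$$
w\ \ge\ \sum_{j\in R}d_j\hat y_j+\sum_{j\in N}d_j\hat y_j(1-x_j), \tag{2}
$$

where $\hat y$ ranges over the set $\hat Y$ of extreme points of $\operatorname{conv}(Y)$. It states that, under Assumption 1, these cuts are valid and can replace the constraint $w\ge\Phi(x)$. The second assertion presupposes $\hat Y\ne\emptyset$, since otherwise there are no cuts. This condition holds, for instance, when each follower variable has a finite lower or upper bound.

### 1.1. Our Contribution

We derive the whole theorem from one change of variables (Theorem 1). The map involved, which deletes the interdicted items, already appears in the original validity proof. Observing that it is *onto* $Y(x)$ makes a separate exactness proof unnecessary. The original proof is itself brief, so this is a modest simplification, and we claim no new underlying idea for it.

The gain is larger for the modified and lifted cuts (Fischetti et al. 2019, Theorems 5 and 6), which have the two longest proofs in that paper. We obtain both from a single inequality with a proof of a few lines (Theorem 2). It also holds under weaker hypotheses. No result of the original paper is used in our proofs.

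### 1.2. Outline

Section 2 reviews earlier work and gives the proofs. Section 3 compares them with the earlier ones, and Section 4 concludes.

## 2. Interdiction Cuts

### 2.1. Single-Level Reformulation

Moving the leader's decision from the follower's constraints into her objective is a standard device (see Wood 2010). For knapsack interdiction, cuts (2) appear in Ralphs (2015) and Caprara et al. (2016); Tahernejad and Ralphs (2025) discuss their history and a more general version. For 0/1 objectives, Chestnut and Zenklusen (2017, Lemma 9) prove that forbidding items is equivalent to setting their profits to zero, under a weaker form of down-closedness. Later extensions treat submodular objectives (Tanınmış and Sinnl 2022), robust followers (Beck et al. 2023), and max–min coverage (Zhang et al. 2026).

For $x\in X$, define the *residual profit* vector $c(x)$ by

$$
c_j(x)=d_j(1-x_j)\quad (j\in N),\qquad c_j(x)=d_j\quad (j\in R).
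$$

Cut (2) then reads $w\ge c(x)^T\hat y$.

We use one classical fact, which the original reformulation also needs. Its only roles are to ensure that maxima are attained and to pass from $Y$ to $\hat Y$.

**Fact** (Meyer 1974; see also Schrijver 1986). *For rational data and $Y\neq\emptyset$, the set $\operatorname{conv}(Y)$ is a polyhedron. Hence $\hat Y$ is a finite subset of $Y$, and a linear function bounded above on $Y$ has a maximizer in $Y$. If $\hat Y\ne\emptyset$, it has a maximizer in $\hat Y$.*

### 2.2. Validity and Exactness for Monotone Followers

**Theorem 1.** *Under Assumption 1, every $x\in X$ satisfies*

$$
\Phi(x)=\max_{y\in Y}\ c(x)^Ty. \tag{3}
$$

*Thus the cuts (2) for $\hat y\in Y$ are valid and together are equivalent to $w\ge\Phi(x)$. If $\hat Y\neq\emptyset$, the same holds with $\hat Y$ in place of $Y$.*

**Proof.** Let $P$ be the projection that sets the interdicted coordinates to zero. It maps $Y$ into $Y(x)$ by Assumption 1, and onto $Y(x)$ because it fixes each point of $Y(x)\subseteq Y$. Therefore

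$$
\Phi(x)=\max_{y\in Y}\ d^TPy=\max_{y\in Y}\ c(x)^Ty .
$$

The statement about $\hat Y$ follows from the Fact. □

The proof allows continuous and general integer variables, $R\ne\emptyset$, and profits of either sign.

**Remark 1.** Fischetti et al. (2019) note that validity survives a relaxation of Assumption 1: when $y_N$ is lowered, feasibility may be restored by changing $y_R$, provided $d_R^Ty_R$ does not decrease. The proof above covers this case too. Apply it to the set

$$
Z=\{(y_N,t):\ y\in Y,\ t\le d_R^Ty_R\}
$$

with objective $d_N^Ty_N+t$. The relaxed assumption makes $Z$ closed under setting item coordinates to zero, and passing from $Y$ to $Z$ changes neither side of (3).

**Remark 2.** Monotonicity is required of $Y$ itself, which is how the original proof uses it. Requiring it only of the sets $Y(x)$ with $x\in X$ would not suffice. For example, take $N=\{1,2\}$, $d=(1,1)$, $Y=\{(0,0),(1,1)\}$, and $X=\{(1,0)\}$. Then $Y(x)=\{(0,0)\}$ is monotone and $\Phi(x)=0$, but the cut for $\hat y=(1,1)$ demands $w\ge1$.

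### 2.3. Modified and Lifted Cuts

By (3), any change to $\hat y$ that stays in $Y$ and raises the residual profit improves the lower bound on $\Phi(x)$. We apply this to the item exchanges introduced by Fischetti et al. (2019). Their standing assumption $d_N>0$ is needed only in the weaker form $d_N\ge0$.

**Theorem 2.** *Suppose that Assumption 1 holds and $d_N\ge0$. Let $\hat y\in Y$, and let $a_1,b_1,\dots,a_K,b_K$ be distinct items such that*

$$
\hat y_{a_k}\ge1,\qquad \hat y_{b_k}\le u_{b_k}-1,\qquad Q_{a_k}\ge Q_{b_k}\qquad(k=1,\dots,K).
$$

*For any choice of $i_k,j_k\in\{a_k,b_k\}$, the following cut is valid:*

$$
w\ \ge\ c(x)^T\hat y+\sum_{k=1}^K\Big(d_{b_k}(1-x_{b_k})-d_{i_k}(1-x_{j_k})\Big). \tag{4}
$$

**Proof.** Fix $x\in X$ and write $c=c(x)$. Starting from $\hat y$, move one unit from $a_k$ to $b_k$ whenever $c_{b_k}>c_{a_k}$. These moves preserve the bounds and integrality and do not increase $Qy$, so the resulting point lies in $Y$. By (3),

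$$
\Phi(x)\ \ge\ c^T\hat y+\sum_{k=1}^K\Big(c_{b_k}-\min\{c_{a_k},c_{b_k}\}\Big). \tag{5}
$$

Finally, $\min\{c_{a_k},c_{b_k}\}\le d_{i_k}(1-x_{j_k})$, because the right-hand side is $0=c_{j_k}$ if $x_{j_k}=1$, and is $d_{i_k}\ge c_{i_k}$ if $x_{j_k}=0$. □

The last estimate is a weighted form of the familiar bound of a product of binary variables by either factor (see, e.g., McCormick 1976).

**Corollary 1** (Fischetti et al. 2019, Theorems 5 and 6). *Suppose that Assumption 1 holds, $d_N\ge0$, and the item variables are binary, with $u=1$. Let $\hat y\in Y$, and let $a_1,b_1,\dots,a_K,b_K$ be distinct items with $\hat y_{a_k}=1$, $\hat y_{b_k}=0$, and $Q_{a_k}\ge Q_{b_k}$ for all $k$. Then the modified cut*

$$
w\ \ge\ c(x)^T\hat y+\sum_{k=1}^K d_{b_k}(x_{a_k}-x_{b_k}) \tag{6}
$$

*and the lifted cut*

$$
w\ \ge\ c(x)^T\hat y+\sum_{k=1}^K (d_{b_k}-d_{a_k})(1-x_{b_k}) \tag{7}
$$

*are valid.*

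**Proof.** In (4), take $(i_k,j_k)=(b_k,a_k)$ for (6) and $(i_k,j_k)=(a_k,b_k)$ for (7). □

The original statement of (7) also assumes $d_{a_k}<d_{b_k}$. That condition makes (7) dominate (2), but validity does not depend on it. Because the choice in Theorem 2 is made pair by pair, modified and lifted terms may also be combined in one cut.

## 3. Comparison with Earlier Proofs

The simplest earlier proofs we know that cover the full setting are those of Fischetti et al. (2019).

**The reformulation.** The original proof consists of two arguments. The first deletes the interdicted items from $\hat y$ to establish validity. The second selects an optimal response $y^*(x)$ and uses the equations $x_jy_j^*(x)=0$ to show that its cut is tight.

The second argument leaves one step implicit, because an optimal response need not belong to $\hat Y$. For example, let $Y=\{y\in\mathbb Z^2_{\ge0}:y_1+y_2\le2\}$, $d=(1,1)$, and $x=0$. The response $(1,1)$ is optimal but not extreme. One must therefore add that an optimal response can be chosen in $\hat Y$, or that its cut follows from those of the extreme points.

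In the proof of Theorem 1, the identity $PY=Y(x)$ shows that the two maximization problems have the same set of objective values. No optimal response is selected and no cut is checked for tightness. Extreme points enter once, for a linear function on the fixed set $Y$.

**The modified and lifted cuts.** The original paper uses a different exchange rule for each family. For (6), it exchanges the pairs with $x_{a_k}=1$ and $x_{b_k}=0$. For (7), it exchanges those with $x_{b_k}=0$. Each proof then expands the cut of the new solution, expands the claimed cut, subtracts the two, and examines the signs of the remaining terms (displays (45)–(47) and (49)–(51) there). The submodular versions in Tanınmış and Sinnl (2022, Theorems 3 and 4) likewise have separate proofs based on these two rules.

Theorem 2 uses one rule, namely to exchange when it pays, and this rule does not depend on the cut being proved. Its gain is given exactly by (5). The four expansions and two sign analyses are replaced by one bound on a minimum of two numbers.

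## 4. Conclusions

For a downward monotone follower, interdiction projects the feasible set onto the remaining coordinates. Moving that projection into the objective gives the interdiction-cut reformulation. With nonnegative item profits, making all profitable exchanges within given disjoint pairs yields (5), and the modified and lifted cuts are two linearizations of this bound. We have not examined whether the combined cuts (4) are useful in computation.
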